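# Measurement Thresholds for Dimension Reduction of Multivariate Elliptical Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional predictors are often recorded at only a few random visits per subject. Inverse regression applies to such data, but it finds only the directions that appear in the conditional mean of the predictor. We ask how many visits are needed to identify the whole central subspace, for every link function and by any method. The predictor is a vector of $p$ continuous elliptical curves with a nondegenerate scatter operator, and no moments are assumed. We attach an integer $\rho$, the *generic rank*, to the scatter operator and the $K$ directions, and show that the answer lies between $\rho-1$ and $\rho+2$. For Gaussian predictors it is $\rho$ or $\rho+1$, and both values occur. Below these ranges, a response can depend on all $K$ directions and yet be independent of all the measurements. It follows that three visits suffice for topologically generic directions, whatever $K$ is, while at least $K/(p+1)-1$ are needed when the directions are trigonometric eigenfunctions. We also show that the worst case is exactly $K+1$, using a conditional spatial sign operator with an augmented response. The upper bounds concern identification and do not give convergence rates.

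*Key words and phrases:* central subspace, elliptical distribution, identifiability, sparse functional data, spatial sign.

## 1. Introduction

In longitudinal studies, a subject's curves are seen at a handful of visits. Individual curves cannot then be reconstructed, and population quantities have to be recovered by pooling subjects. One visit per subject determines the mean function and two determine the covariance operator. We study the corresponding number for the central subspace.

Sliced inverse regression (Li, 1991) was extended to functional predictors by Ferré and Yao (2003). Jiang et al. (2014) and Yao et al. (2015) developed versions for sparse data. These methods recover the whole central subspace only under a coverage condition, namely that every direction appears in $E(X\mid Y)$. Procedures that go beyond the conditional mean include those of Li and Song (2022) and of Yang and Xu (2022), who handle sparse data through predicted principal component scores. To our knowledge, the number of visits required without a coverage condition has not been determined.

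Solea et al. (2023+) proposed a robust inverse regression for multivariate elliptical functional data, built on a conditional spatial sign operator. Their Theorem 8 gives polynomial rates for the inverse regression directions on any schedule where the Kendall's tau operator can be estimated at a polynomial rate. It is natural to ask whether a better operator could recover the entire central subspace under equally weak conditions on the schedule. We show that no method can, and we locate the obstruction for each scatter operator and each set of directions. Under the continuity and nondegeneracy conditions of Section 2, our contributions are the following.

- We show that the required number of visits lies in $[\rho-1,\rho+2]$ for every radial distribution, and in $\{\rho,\rho+1\}$ for Gaussian predictors. Here $\rho$ is an algebraic invariant that we compute or bound in several cases.
- We prove that the worst case is exactly $K+1$, even for infinitely differentiable curves. The upper bound comes from the conditional spatial sign operator, which becomes exhaustive once $K$ suitable measurements are added to the response.
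- We prove that $\lfloor K/2\rfloor+1$ visits suffice for Gaussian predictors with analytic covariance when $K\ge2$. This is best possible for odd $K$.

The closest mathematical antecedent is the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007). Under a moment condition, a set of projections determines a distribution unless the directions lie on an algebraic hypersurface. The Gaussian parts of Theorems 1 and 2 adapt this principle, together with the gradient idea in the Fourier method of Zhu and Zeng (2006). Heavy tails need different arguments. The characteristic function need not be analytic at the origin, and it depends on the length of its argument as well as on the projection to the central subspace. Our use of harmonic polynomials follows their role for spherical means in Agranovsky and Quinto (1996). A contrast between smooth and analytic curves also appears in Descary and Panaretos (2019).

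Section 2 defines the model and the generic rank. Section 3 gives the lower and upper bounds, and Section 4 gives exact thresholds. All proofs are in the Supplementary Material that follows.

## 2. Partially observed multivariate elliptical curves

Let $T=[0,1]$ and $\mathscr H=L_2(T)^p$. The predictor is
$$X=\mu+SN,$$
where $\mu$ is continuous and $N=(N^1,\dots,N^p)^\top$ is a centred Gaussian process with continuous paths and covariance operator $\Sigma$. The variable $S>0$ is independent of $N$ and has an arbitrary distribution $F$. Constant $S$ gives the Gaussian case. Every model in this paper satisfies the following condition.

**Assumption 1.** For every nonzero finite $\mathbb R^p$-valued signed measure $\lambda$ on $T$, $\operatorname{var}(\int N^\top d\lambda)>0$.

This holds, for example, when the components of $N$ are independent and stationary with positive spectral densities, as for the Matérn and squared exponential covariances.

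The response follows the model
$$Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\epsilon),$$
where $g$ is unknown and $\epsilon$ is independent of $(S,N)$. Finitely many linearly independent indices have a positive joint density. Hence there is a smallest finite-dimensional subspace for which the model holds (Cook, 1998, Proposition 6.4). We denote this central subspace by $\mathcal S=\operatorname{span}(\beta_1,\dots,\beta_K)$, where $K=\dim\mathcal S$.

### 2.1 Measurement schedule

Each subject provides an independent copy of
$$O_m=\big(Y,\ \{t_i,\ X(t_i)+\varepsilon_i\}_{i=1}^m\big).$$
The times $t_i$ have a common positive density on $T$. The errors $\varepsilon_i$ are centred normal with covariance $\sigma^2I_p$, where $\sigma\ge0$. Times and errors are mutually independent and independent of $(X,Y)$. A *model* consists of the law of $(X,Y)$ and the value of $\sigma$, both unknown.

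**Definition 1.** Fix the law of $X$ and a subspace $\mathcal S$ of dimension $K\ge1$. We say that *$m$ visits identify $\mathcal S$* if the following holds for every $\sigma$ and every response with central subspace $\mathcal S$: any model with at most $K$ indices and the same law of $O_m$ also has central subspace $\mathcal S$. The least such $m\ge1$ is denoted by $m^*$.

### 2.2 Generic rank

Let $C(t)$ be the $K\times p$ matrix whose $k$th row is $(\Sigma\beta_k)(t)^\top$, and put
$$\mathcal C_m=\Big\{\sum_{i=1}^m C(t_i)a_i:\ t_i\in T,\ a_i\in\mathbb R^p\Big\}\subset\mathbb R^K.$$

**Definition 2.** The generic rank $\rho=\rho(\Sigma,\mathcal S)$ is the least $m$ such that no nonzero polynomial vanishes on $\mathcal C_m$.

It does not depend on the basis of $\mathcal S$, on $F$, or on the link. The name comes from the theory of secant varieties, where part (b) below is classical for algebraic curves; see Ådlandsvik (1987). Let $\mathscr H_D$ be the space of $p$-vectors of trigonometric polynomials of period one and degree at most $D$.

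**Proposition 1.**

*(a) We have $1\le\rho\le K$. If $\Sigma\beta_1,\dots,\Sigma\beta_K$ have disjoint supports, then $\rho=K$.*

*(b) If the functions $\Sigma\beta_k$ are real analytic on $(0,1)$, then $\rho\le\lceil K/2\rceil$.*

*(c) If they are trigonometric polynomials or splines, then $\rho\ge\lceil K/(p+1)\rceil$. If $\mathscr H_D\subset\operatorname{ran}\Sigma$ and $D\ge K/(p+1)$, equality holds for almost every $(\Sigma\beta_1,\dots,\Sigma\beta_K)\in\mathscr H_D^K$.*

*(d) For every $\Sigma$, we have $\rho=1$ for all $(\beta_1,\dots,\beta_K)$ in a dense $G_\delta$ subset of $\mathscr H^K$.*

## 3. The number of visits

### 3.1 Lower bound

**Theorem 1.** *Suppose that $1\le m\le\rho-2$, or that $X$ is Gaussian and $1\le m\le\rho-1$. Then there is a response $Y$, uniform on $\{-1,1\}$ and with central subspace $\mathcal S$, that is independent of $(X(t_1),\dots,X(t_m))$ for every $t_1,\dots,t_m\in T$.*

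The data then have the same law as when $Y$ is an independent coin toss, whose central subspace is $\{0\}$. The orthogonal projections $\Pi$ on the two central subspaces are at operator distance one. Thus, for every sample size and every estimator $\hat\Pi$, one of the two models satisfies
$$\Pr(\|\hat\Pi-\Pi\|_{\rm op}\ge1/2)\ge1/2. \tag{3.1}$$
This holds even when the law of $X$ is known and $\sigma=0$. Knowing $K$ does not help to distinguish two $K$-dimensional subspaces that both satisfy the hypothesis of Theorem 1.

In these examples $E(X\mid Y)$ is constant whenever it exists. They show that a result like Theorem 8 of Solea et al. (2023+) cannot extend to all links, whichever estimator is used.

### 3.2 Upper bound

**Theorem 2.** *Suppose that $m\ge\rho+2$, or that $X$ is Gaussian and $m\ge\rho+1$. Let $Y$ have central subspace $\mathcal S$. Then the central subspace of every model with finitely many indices and the same law of $O_m$ contains $\mathcal S$.*

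So $\mathcal S$ is the smallest subspace compatible with the data, and $K$ is identified as well. The two theorems give our main result.

**Corollary 1.** *For every $F$,*
$$\rho-1\le m^*\le\rho+2.$$
*If $X$ is Gaussian, then $m^*\in\{\rho,\rho+1\}$.*

By Proposition 1(d), three visits suffice for generic directions, and two suffice in the Gaussian case, however large $K$ is. Fourier and spline expansions behave differently. In the equality case of Proposition 1(c), $m^*$ is within an absolute constant of $K/(p+1)$. Each visit then contributes $p$ dimensions through its measurements and one more through the variation of its time across subjects.

## 4. Exact thresholds

### 4.1 An exhaustive conditional spatial sign operator

Choose $K$ measurements $A=(X^{j_1}(s_1),\dots,X^{j_K}(s_K))$ such that
$$\det\big\{(\Sigma\beta_k)^{j_l}(s_l)\big\}_{k,l=1}^K\ne0. \tag{4.1}$$
Such a choice exists because the functions $\Sigma\beta_k$ are linearly independent. Put $M=E(X-\mu\mid Y,A)$, let $M'$ be an independent copy, and define
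$$T_{XX|Y,A}=E\Big\{\frac{(M-M')\otimes(M-M')}{\|M-M'\|^2}\Big\},$$
with $0/0=0$. This is the operator of Solea et al. (2023+) with $(Y,A)$ as the response. Moving predictors into the response is a device used by Yin and Hilafu (2015) for high-dimensional data.

**Theorem 3.** *Assume (4.1). For every $F$, $X$ is integrable on each event $\{|A|\le L\}$, so $M$ is well defined. For every link,*
$$\operatorname{ran}T_{XX|Y,A}=\Sigma\mathcal S+\operatorname{span}\big[\operatorname{cov}\{N(\cdot),N^{j_l}(s_l)\}:l\le K\big],$$
*and $\mathcal S=\{b\in\mathscr H:\Sigma b\in\operatorname{ran}T_{XX|Y,A}\}$. Moreover, $m^*\le K+1$.*

**Remark 1.** Theorem 2 of Solea et al. (2023+) replaces $\Sigma$ by the Kendall's tau operator $T_{XX}$. We do not make this replacement, because it is not valid for general directions. By their Theorem 1, the eigenvalues $\delta_r$ of $T_{XX}$ and $\gamma_r$ of $\Sigma$ satisfy
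$$\delta_r/\gamma_r=\int_0^\infty(1+2x\gamma_r)^{-1}\prod_k(1+2x\gamma_k)^{-1/2}dx.$$
These ratios differ for distinct eigenvalues. Hence $T_{XX}\beta$ is parallel to $\Sigma\beta$ only when $\beta$ is an eigenfunction.

**Theorem 4.** *For every $K$, $p$ and $F$, there is a predictor with infinitely differentiable paths, and two binary responses with the same law of $O_K$, such that both central subspaces have dimension $K$ and generic rank $K$, and their projections are at operator distance one. For these subspaces, $m^*=\rho+1=K+1$.*

In particular, (3.1) holds with $K$ visits even when $K$ is known.

### 4.2 Analytic covariance

**Theorem 5.** *Let $X$ be Gaussian, with a covariance function that is real analytic on a neighbourhood of $T^2$. If $K\ge2$, then $m^*\le\lfloor K/2\rfloor+1$. If, in addition, $p=1$, $K$ is odd and the functions $\Sigma\beta_k$ are trigonometric polynomials, then $m^*=\rho=(K+1)/2$.*

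Theorems 4 and 5 show that both Gaussian values in Corollary 1 occur. We do not know whether $\rho-1$ or $\rho+2$ occurs for a non-Gaussian predictor. Convergence rates above the threshold also remain open.

## Supplementary Material

### S1. Notation and preliminary lemmas

Let $\mathcal G$ be the closed linear span of the variables $N^j(t)$, with covariance as its inner product. For $f\in\mathcal G$, put $f[t]=\operatorname{cov}\{N(t),f\}$. The continuous function $f[\cdot]$ determines $f$, and $\langle\beta,N\rangle[\cdot]=\Sigma\beta$. Define
$$V=\{\langle\beta,N\rangle:\beta\in\mathcal S\},\qquad W_m=\Big\{\sum_{i=1}^m a_i^\top N(t_i):a_i\in\mathbb R^p,\ t_i\in T\Big\}.$$
By Assumption 1, the map $\beta\mapsto\langle\beta,N\rangle$ is injective, and
$$W_m\cap\{\langle\beta,N\rangle:\beta\in\mathscr H\}=\{0\}. \tag{S1}$$

Choose the $\beta_k$ so that $Z=(\langle\beta_k,N\rangle)_{k\le K}$ is standard normal, and use this basis to identify $V$ with $\mathbb R^K$. If $P$ is the orthogonal projection on $V$, then $PW_m=\mathcal C_m$. Since $\mathcal C_m$ is a cone, an entire function vanishes on it only if all its homogeneous Taylor terms do.

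For a bounded measurable real function $h$, write $E\{h(Y)\mid X\}=H(SZ)$ with $H$ bounded. As $SZ$ has a positive density, minimality of $\mathcal S$ is equivalent to the following property.

**(M)** There is no $e\ne0$ such that, for every $h$, the function $H$ is almost everywhere invariant under translations along $e$.

Because $w-Pw$ is independent of $(S,Z)$, we have
$$E\{h(Y)\exp(\mathrm iSw)\}=\Psi(Pw,\|w\|^2),\qquad w\in W_m,$$
where
$$\Psi(c,r)=E\big[H(SZ)\exp\{\mathrm iSc^\top Z-S^2(r-|c|^2)/2\}\big]. \tag{S2}$$
Let $\Omega=\{(c,r):r>|c|^2\}$, an open convex set. By (S1), it contains $(Pw,\|w\|^2)$ for each nonzero $w\in W_m$. We write $\partial_e\Psi$ for the derivative in $c$ along $e$, with $r$ fixed.

**Lemma S1.** *The function $\Psi$ is real analytic on $\Omega$. For every $e\ne0$, there is an $h$ for which $\partial_e\Psi\not\equiv0$.*

*Proof.* The function $u_s(y)=E\{H(sZ)\exp(y^\top Z-y^\top y/2)\}$ is entire, and it equals $EH\{s(Z+y)\}$ for real $y$. We have
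$$\Psi(c,r)=\int \exp(-s^2r/2)\,u_s(\mathrm isc)\,dF(s).$$
For complex $(c,r)$, the integrand has modulus at most $\|H\|_\infty\exp\{-s^2(\operatorname{Re}r-|\operatorname{Re}c|^2)/2\}$. Hence $\Psi$ is holomorphic on the tube over $\Omega$.

Suppose that $\partial_e\Psi\equiv0$. For fixed $c$ and $b$, we have $\Psi(c+be,r)=\Psi(c,r)$ for all large $r$. Uniqueness of Laplace transforms gives $u_s\{\mathrm is(c+be)\}=u_s(\mathrm isc)$ for $F$-almost every $s$. Choose one $s>0$ that works for a countable dense set of $(c,b)$. Then $\partial_eu_s$ vanishes on $\mathrm i\mathbb R^K$, and hence everywhere. Gaussian convolution is injective on bounded functions, so $H$ is invariant along $e$. By (M), this cannot hold for every $h$. ∎

**Lemma S2.** *If $m\ge2$, the law of $O_m$ determines the law of $X$. It also determines the law of $(Y,X(t_1),\dots,X(t_m))$ for every choice of times.*

*Proof.* By weak continuity in the times, the joint law of $Y$ and the noisy measurements is determined for every choice of times. Taking $t_1=t_2$ and subtracting the two measurements gives $\sigma$. Division of characteristic functions then removes the noise.

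Next, $\mu(t)$ is the centre of symmetry of $X(t)$. Rescale $S$ and $N$ so that $\operatorname{var}N^1(0)=1$. The law of $X^1(0)$ determines the function $x\mapsto E\exp(-xS^2/2)$, and hence $F$. This function is strictly decreasing, so $E\exp(\mathrm iSw)$ determines $\|w\|^2$ for each $w\in W_2$. Polarization gives $\Sigma$. ∎

Two models with the same law of $O_m$, $m\ge2$, can therefore be realized with the same $\mu$, $S$ and $N$. We mark the objects of the second model with a tilde and put $V_0=V\cap\tilde V$.

**Lemma S3.** *For two such models, let $e\in V$ be orthogonal to $V_0$. Then $\partial_e\Psi(Pw,\|w\|^2)=0$ for every $h$ and every nonzero $w\in W_{m-1}$.*

*Proof.* We treat real and imaginary parts separately. The functions $\Psi(Pw,\|w\|^2)$ and $\tilde\Psi(\tilde Pw,\|w\|^2)$ agree on $W_m$, which contains every line $w+bN^j(t)$, $b\in\mathbb R$. Differentiate at $b=0$. Since the $N^j(t)$ span a dense subspace of $\mathcal G$,
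$$\nabla_c\Psi+2(\partial_r\Psi)w=\nabla_c\tilde\Psi+2(\partial_r\tilde\Psi)w.$$
By (S1), $w\notin V+\tilde V$. Hence $\nabla_c\Psi=\nabla_c\tilde\Psi\in V_0$. ∎

**Lemma S4.** *Let $\mathcal E\subset\mathcal G$ be finite-dimensional, with $f[\cdot]$ real analytic on $(0,1)$ for all $f\in\mathcal E$.*

*(a) There is a polynomial $\alpha:T\to\mathbb R^p$ such that $f\mapsto f_\alpha=\alpha^\top f[\cdot]$ is injective on $\mathcal E$.*

*(b) Put $\kappa(t)=\alpha(t)^\top N(t)$ and $\nu_\theta=\sum_{i=1}^l a_i\kappa(t_i)$, where $\theta=(a,\mathbf t)$ and all $a_i\ne0$. For a subspace $U\subset\mathcal E$ with projection $P_U$, the orthogonal complement in $U$ of the range of the differential of $\theta\mapsto P_U\nu_\theta$ is*
$$U_{\mathbf t}=\{f\in U:f_\alpha(t_i)=f_\alpha'(t_i)=0,\ i\le l\}.$$
*Its dimension is $\max(\dim U-2l,0)$ for $\mathbf t$ in a dense open subset of $(0,1)^l$.*

*Proof.* (a) Choose functionals $f\mapsto\alpha_i^\top f[s_i]$ successively. If some $f\ne0$ is annihilated by those already chosen, take a new time $s_i$ with $f[s_i]\ne0$ and put $\alpha_i=f[s_i]$. This stops after at most $\dim\mathcal E$ steps. Let $\alpha$ interpolate the values $\alpha_i$ at the times $s_i$.

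(b) The formula follows by differentiating $\operatorname{cov}(f,\nu_\theta)=\sum_i a_if_\alpha(t_i)$. Two linearly independent analytic functions have a Wronskian that is not identically zero. Each new time can therefore be chosen to lower the dimension by two, or to lower it from one to zero. So the stated dimension, which is the least possible, is attained. A nonzero analytic minor is nonzero on a dense open set. ∎

### S2. Proof of Proposition 1

(a) The functions $\Sigma\beta_k$ are linearly independent, so $\mathcal C_1$ spans $\mathbb R^K$ and $\mathcal C_K=\mathbb R^K$. With disjoint supports, $x_1\cdots x_K$ vanishes on $\mathcal C_{K-1}$.

(b) Apply Lemma S4 with $U=\mathcal E=V$ and $l=\lceil K/2\rceil$. It shows that $\mathcal C_l$ has an interior point.

(c) In the trigonometric case, the $K$ coordinates of $\sum_{i\le l}C(t_i)a_i$ are rational functions of the $l(p+1)$ variables $a_i$ and $\tan(\pi t_i)$. They are algebraically dependent if $l(p+1)<K$. For splines, use the variables $a_i,t_i$ on each of the finitely many products of knot intervals, and multiply the resulting polynomials.

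Now let $l=\lceil K/(p+1)\rceil\le D$ and $g_k=\Sigma\beta_k$. Fix distinct $t_i\in(0,1)$ and nonzero $a_i$. The $k$th row of the Jacobian of $\sum_{i\le l} C(t_i)a_i$ is $\{g_k(t_i)^\top,a_i^\top g_k'(t_i)\}_{i\le l}$. By trigonometric Hermite interpolation, this row takes every value as $g_k$ ranges over $\mathscr H_D$. The Jacobian thus has rank $K$ for almost every $(g_1,\dots,g_K)$, and then $\rho\le l$.

(d) For $d\ge1$, let $Q_d(\beta_1,\dots,\beta_K)$ be the Gram determinant in $L_2(T)$ of the monomials of degree $d$ in the first components of the $\Sigma\beta_k$. It is a continuous polynomial on $\mathscr H^K$.

By Assumption 1 and the Hahn–Banach theorem, $\operatorname{ran}\Sigma$ is uniformly dense in the continuous $\mathbb R^p$-valued functions. The first components can therefore approximate $\exp(\omega_kt)$, with $\omega_1,\dots,\omega_K$ rationally independent. Monomials in these exponentials are linearly independent, so $Q_d\not\equiv0$. Each set $\{Q_d\ne0\}$ is thus open and dense. On their intersection, which is dense by Baire's theorem, the $\beta_k$ are linearly independent and $\rho=1$. ∎

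### S3. Proof of Theorem 1

It suffices to find a nonzero continuous function $H$, tending to zero at infinity, such that
$$E\{H(SZ)\exp(\mathrm iSw)\}=0\quad\text{for all }w\in W_m. \tag{S3}$$
Indeed, define $Y\in\{-1,1\}$ by $E(Y\mid X)=H(SZ)/\|H\|_\infty$. Then (S3) gives $E\{Y\mid X(t_1),\dots,X(t_m)\}=0$, so $Y$ is uniform and independent of these measurements. Such an $H$ is not invariant along any direction, so the central subspace is $\mathcal S$.

*Gaussian case.* Take $S=1$. Since $m<\rho$, a nonzero homogeneous polynomial $q$ vanishes on $\mathcal C_m$. Put
$$H(z)=\exp(|z|^2/2)\,q(\nabla)\exp(-|z|^2).$$
Then $E\{H(Z)\exp(\mathrm ic^\top Z)\}$ is a nonzero multiple of $q(c)\exp(-|c|^2/4)$. Now (S3) follows from (S2).

*General case.* Here $K\ge\rho\ge3$. We first find a *harmonic* polynomial that vanishes on $\mathcal C_m$.

Since $m+1<\rho$, there is a nonzero homogeneous polynomial $f$ vanishing on $\mathcal C_{m+1}$. Take one of least degree $k$, so that $f$ is square-free. For $x\in\mathcal C_m$ and $c\in\mathcal C_1$, we have $f(x+bc)=0$ for all $b$. As $\mathcal C_1$ spans $\mathbb R^K$, the gradient of $f$ vanishes on $\mathcal C_m$. In particular, $k\ge2$.

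An irreducible factor $f_j$ of $f$ divides $\partial_vf$ only if $\partial_vf_j=0$, which confines $v$ to a proper subspace. Choose $v$ outside these finitely many subspaces. Then $f$ and $\partial_vf$ are coprime, and both vanish on $\mathcal C_m$.

Let $n_d=\binom{d+K-1}{K-1}$ be the dimension of the homogeneous polynomials of degree $d$. By coprimality, those in the ideal generated by $f$ and $\partial_vf$ have, for large $d$, codimension
$$n_d-n_{d-k}-n_{d-k+1}+n_{d-2k+1}=O(d^{K-3}).$$
The harmonic ones have dimension $n_d-n_{d-2}$, which is of exact order $d^{K-2}$. For large $d$, the two spaces share a nonzero element $q$.

Hecke's identity (Stein and Weiss, 1971, Chapter IV, Theorem 3.4) states that, for homogeneous harmonic $q$ and $b>0$,
$$\int q(z)\exp(-b|z|^2+\mathrm iy^\top z)\,dz$$
is a constant multiple of $q(y)\exp\{-|y|^2/(4b)\}$. Take $H(x)=q(x)\exp(-|x|^2)$. For every $s>0$, the expectation $E\{H(sZ)\exp(\mathrm isc^\top Z)\}$ then vanishes wherever $q(c)=0$. Conditioning on $S$ in (S2) proves (S3). ∎

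### S4. Proof of Theorem 2

Call a subset of $\mathbb R^K$ *Zariski dense* if no nonzero polynomial vanishes on it.

**Lemma S5.** *Suppose that $\mathcal A\subset\mathbb R^K\times\mathbb R^l$ has a Zariski dense projection on $\mathbb R^K$. Then some point of $\mathcal A$ lies on the graph of a real analytic map, defined on an open subset of $\mathbb R^K$, such that every polynomial vanishing on $\mathcal A$ vanishes on this graph.*

*Proof.* The complex Zariski closure of $\mathcal A$ has finitely many irreducible components. Each is the closure of its points in $\mathcal A$, and so is defined by real polynomials. At least one component has Zariski dense projection on $\mathbb C^K$.

A dominant morphism of irreducible complex varieties is smooth on a nonempty Zariski open subset of its domain (Hartshorne, 1977, Chapter III, Lemma 10.5). For the projection of our component, that subset contains a point of $\mathcal A$. At this real point, the component is nonsingular and the projection is a submersion. The real implicit function theorem gives a local section through the point. ∎

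The next lemma takes the place of a moment condition. One additional visit moves the Taylor expansion away from the origin, to a point where $\Psi$ is analytic. The same visit lets $r$ vary independently of $c$.

**Lemma S6.** *Let $G$ be real analytic on $\Omega$. If $G(Pw,\|w\|^2)=0$ for all nonzero $w\in W_{\rho+1}$, then $G\equiv0$.*

*Proof. Step 1: localization.* There is a $\mathbf t^0\in T^\rho$ such that the points $\sum_{i\le\rho}C(t_i)a_i$ remain Zariski dense when $\mathbf t$ is restricted to any neighbourhood of $\mathbf t^0$. Otherwise, compactness would give finitely many nonzero polynomials whose product vanishes on $\mathcal C_\rho$. Since the points are linear in $a$, we may also restrict $a$ to any nonempty open set.

By (S1), $w_0=N^1(t_1^0)\notin V$. Choose variables $\kappa_1,\dots,\kappa_J$, each a single component of $N$ at a single time, such that
$$L(f)=\{\operatorname{cov}(f,\kappa_j)\}_{j\le J}$$
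is injective on $V+\mathbb Rw_0$. Put $\mathcal W=\{w\in W_\rho:L(w)\notin L(V)\}$. This set contains every element of $W_\rho$ close to $w_0$, so $P\mathcal W$ is Zariski dense.

*Step 2: an analytic family.* Apply Lemma S5 to
$$\mathcal A=\{(Pw,L(w),\|w\|^2):w\in\mathcal W\}.$$
We obtain a point $c^*$ and bounded analytic functions $\ell(c)\in\mathbb R^J$ and $R(c)\in\mathbb R$ on a ball about $c^*$. They satisfy $\ell(c^*)\notin L(V)$, and every polynomial vanishing on $\mathcal A$ vanishes at $(c,\ell(c),R(c))$.

*Step 3: transfer of zeros.* Put $c_j=P\kappa_j$ and $r_j=\|\kappa_j\|^2$, so that $r_j>|c_j|^2$. For $a>0$ and arbitrary $(c,\ell,R)$, consider
$$b\mapsto G(ac_j+bc,\ a^2r_j+2ab\ell_j+b^2R).$$
This function is analytic near $b=0$, and its Taylor coefficients are polynomials in $(c,\ell,R)$. They vanish on $\mathcal A$, because $a\kappa_j+bw$ is a nonzero element of $W_{\rho+1}$ for $w\in\mathcal W$ and small $b$. So they also vanish at $(c,\ell(c),R(c))$.

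For all large $a$, uniformly over the ball, the argument of $G$ stays in $\Omega$ for $0\le b\le1$. Analytic continuation in $b$ gives
$$G\{ac_j+c,\ a^2r_j+2a\ell_j(c)+R(c)\}=0. \tag{S4}$$

*Step 4: the zeros contain an open set.* As a function of $(c,a)$, the argument in (S4) has Jacobian determinant
$$2a\{r_j-c_j^\top\nabla\ell_j(c)\}+\{2\ell_j(c)-c_j^\top\nabla R(c)\}.$$
The vector $\{c_j^\top\nabla R(c^*)\}_{j\le J}$ belongs to $L(V)$, whereas $\ell(c^*)$ does not. For some $j$, the second term in braces is therefore nonzero at $c^*$. The determinant at $(c^*,a)$ is then nonzero for all but at most one $a$. By the inverse function theorem, $G$ vanishes on an open subset of the connected set $\Omega$. ∎

*Proof of Theorem 2.* We have $m\ge2$, so Lemma S2 applies. Suppose that $V\not\subset\tilde V$, and take a nonzero $e\in V$ orthogonal to $V_0$.

If $m\ge\rho+2$, Lemmas S3 and S6 give $\partial_e\Psi\equiv0$ for every $h$. This contradicts Lemma S1.

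If $S=1$, then $\partial_e\Psi(c,r)=\mathrm i\exp(-r/2)(\partial_eu_1)(\mathrm ic)$. For $m\ge\rho+1$, Lemma S3 and continuity show that the entire function $c\mapsto(\partial_eu_1)(\mathrm ic)$ vanishes on $\mathcal C_\rho$. All its homogeneous terms are zero by the definition of $\rho$, which gives the same contradiction. ∎

### S5. Proof of Theorem 3

Let $W$ be the span of the variables $N^{j_l}(s_l)$. By (4.1) and (S1), all canonical correlations between $V$ and $W$ lie in $(0,1)$. Choose orthonormal bases $Z$ of $V$ and $U$ of $W$ such that $\operatorname{cov}(Z,U)=\Lambda$ is the diagonal matrix of these correlations. Then $A$ is an invertible affine function of $SU$.

*Integrability.* The process $S\,E(N\mid U)$ is linear in $SU$. The residual $N-E(N\mid U)$ is independent of $(S,U)$ and has an integrable supremum norm. Also,
$$E\{S\,1(|SU|\le L)\}\le\sup_{s>0}s\Pr(|U_1|\le L/s)\le L.$$
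So $\sup_t|X(t)|$ is integrable on every event on which $A$ is bounded.

*Claim: for $f\in\mathcal G$, $E(Sf\mid Y,A)$ is constant if and only if $f\perp V+W$.*

If $f\perp V+W$, then $f$ is independent of $(S,Z,U,\epsilon)$, and the conditional mean is zero. For the converse, we may therefore assume that $f\in V+W$, and we must show that $f=0$. Write
$$f=d^\top U+e^\top(I-\Lambda^2)^{-1}(Z-\Lambda U).$$
Conditioning on $A$ alone shows that $d^\top SU$ equals the constant. Hence $d=0$ and the constant is zero.

Let $\phi(z,y)$ be the density of $(Z,U)$. Put $\phi_1=e^\top\nabla_z\phi$ and $\phi_2=e^\top\nabla_y\phi_1$. Since $\nabla_z\phi=-(I-\Lambda^2)^{-1}(z-\Lambda y)\phi$, the identity $E\{h(Y)Sf\mid SU\}=0$ reads
$$\iint s^{1-K}H(sz)\phi_1(z,x/s)\,dz\,dF(s)=0\quad\text{for almost every }x. \tag{S5}$$
The integrals in $z$ of $|\phi_1|$ and $|\nabla_y\phi_1|$ are bounded by a multiple of $\exp(-|y|^2/4)$. For $j=K-1$ and $j=K$, the function $s^{-j}\exp\{-|x|^2/(4s^2)\}$ is bounded in $s$, locally uniformly in $x\ne0$. So (S5) holds for every $x\ne0$ and may be differentiated under the integral.

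Differentiate along $e$, multiply by $H(x)$, and integrate over $x=sy$. As $\phi_2$ is integrable, Fubini's theorem gives
$$\int\Big\{\iint H(sz)H(sy)\phi_2(z,y)\,dz\,dy\Big\}dF(s)=0. \tag{S6}$$
Let $\chi$ be the centred normal density with covariance $I-\Lambda$, and let $\xi$ be standard normal in $\mathbb R^K$. Then
$$\phi(z,y)=E\{\chi(z-\Lambda^{1/2}\xi)\chi(y-\Lambda^{1/2}\xi)\}.$$
The term in braces in (S6) therefore equals
$$E\Big[\Big\{\int H(sz)\,\partial_e\chi(z-\Lambda^{1/2}\xi)\,dz\Big\}^2\Big]\ge0.$$
It must vanish for some $s>0$. For this $s$, the convolution $H(s\,\cdot)*\chi$ has zero derivative along $e$, so $H$ is invariant along $e$. This holds for every $h$, and (M) gives $e=0$. The claim follows.

*The range.* A function $b$ lies in the kernel of $T_{XX|Y,A}$ exactly when $\langle b,M\rangle$ is constant. By the claim, this means that $b$ is orthogonal to the finite-dimensional space $\{f[\cdot]:f\in V+W\}$. The operator is self-adjoint, so this space is its range. By (S1), its intersection with $\operatorname{ran}\Sigma$ is $\Sigma\mathcal S$.

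*Identification.* By Lemma S2, $K+1$ visits determine the law of $(Y,A,X(t))$ for each $t$, and hence determine $T_{XX|Y,A}$. For a second model with the same law of $O_{K+1}$, the easy direction of the claim still applies. It gives $V+W\subset\tilde V+W$. By (S1), $V\subset\tilde V$, with equality if $\dim\tilde V\le K$. ∎

### S6. Proof of Theorem 4

We first construct a process with prescribed eigenfunctions. Let $N_0$ have independent components with covariance $\exp\{-(s-t)^2\}$. Given finitely many continuous orthonormal $\psi_l\in\mathscr H$, put
$$N=N_0+\sum_l(\xi_l-\langle\psi_l,N_0\rangle)\psi_l, \tag{S7}$$
where the $\xi_l$ are independent standard normal variables, independent of $N_0$. Then $\langle\psi_l,N\rangle=\xi_l$ and $\Sigma\psi_l=\psi_l$. If $\int N^\top d\lambda=0$, independence of the $\xi_l$ forces $\int\psi_l^\top d\lambda=0$ for all $l$. Then $\int N_0^\top d\lambda=0$, so $\lambda=0$. Thus Assumption 1 holds.

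The remaining argument is a parity construction, of the kind used in learning from partially observed attributes (Ben-David and Dichterman, 1998). Take infinitely differentiable $\psi_0,\dots,\psi_K$ with disjoint supports, and let $X=SN$. Define $Y_\pm\in\{-1,1\}$ by
$$E(Y_\pm\mid X)=\cos\{S(\xi_0\pm\xi_1)\}\prod_{l=2}^K\sin(S\xi_l).$$
The partial derivatives of $\cos x_1\prod_{l\ge2}\sin x_l$ are linearly independent. Hence the central subspaces are
$$\mathcal S_\pm=\operatorname{span}(\psi_0\pm\psi_1,\psi_2,\dots,\psi_K).$$
Both have $\rho=K$ by Proposition 1(a). Their projections are at distance one because $\psi_0+\psi_1\perp\mathcal S_-$.

The two regression functions differ by $2\prod_{l=0}^K\sin(S\xi_l)$. Any $K$ times miss the support of some $\psi_l$. Changing the sign of that $\xi_l$ preserves the law of $(S,N)$ and the measurements, and reverses the sign of the product. The product therefore has conditional mean zero given the measurements. So the two laws of $O_K$ coincide, and Theorem 3 gives $m^*=K+1$. ∎

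### S7. Proof of Theorem 5

Let $m=\lfloor K/2\rfloor+1$, so that $m\ge2$ and $K\le2m-1$. Suppose that a second model has the same law of $O_m$, with $\dim\tilde V\le K$ and $\tilde V\ne V$. Then $\dim V_0\le K-1\le2m-2$.

Take $S=1$, and write $u=u_1$ for the function in Lemma S1. Choose a nonzero $e\in V$ orthogonal to $V_0$, and $h$ with $\partial_eu\not\equiv0$. Since $u(Pw)=E\{h(Y)\exp(w-\|w\|^2/2)\}$,
$$u(Pw)=\tilde u(\tilde Pw),\qquad w\in W_m. \tag{S8}$$
Differentiating as in Lemma S3 gives $\nabla u(Pw)\in V_0$ for $w\in W_{m-1}$.

Every function in $\operatorname{ran}\Sigma$ is analytic. Apply Lemma S4 with $\mathcal E=V+\tilde V$ and $l=m-1$. We work near a point $\theta_0$ at which its dimension formula holds for $V$, $\tilde V$ and $V_0$. Let $P_0$ be the projection on $V_0$. The map $\theta\mapsto P_0\nu_\theta$ is a submersion. Each of $\theta\mapsto P\nu_\theta$ and $\theta\mapsto\tilde P\nu_\theta$ is either a submersion or an embedding onto an analytic hypersurface.

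Because $\nabla u(P\nu_\theta)\in V_0$, the function $u(P\nu_\theta)$ is locally constant on the fibres of $\theta\mapsto P_0\nu_\theta$. Near $\theta_0$, it therefore equals $u_0(P_0\nu_\theta)$ for an analytic function $u_0$. Define
$$\zeta=u-u_0\circ P_0,\qquad\tilde\zeta=\tilde u-u_0\circ P_0$$
near $P\nu_{\theta_0}$ and $\tilde P\nu_{\theta_0}$, respectively. These functions vanish at the points $P\nu_\theta$ and $\tilde P\nu_\theta$.

We have $\zeta\not\equiv0$, since $\partial_e\zeta=\partial_eu$. The points $P\nu_\theta$ must therefore form a hypersurface, given locally by $\varphi=0$ with $\varphi$ analytic and $\nabla\varphi\ne0$. Write $\zeta=\varphi^j\eta$, where $j\ge1$ and the analytic function $\eta$ is not identically zero on the hypersurface. The vector $f=\nabla\varphi(P\nu_\theta)$ spans $V_{\mathbf t}$. For each $t$,
$$\zeta[P\{\nu_\theta+b\kappa(t)\}]=b^j\eta(P\nu_\theta)f_\alpha(t)^j+O(b^{j+1}).$$

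By (S8), the left side equals $\tilde\zeta[\tilde P\{\nu_\theta+b\kappa(t)\}]$. Hence $\tilde\zeta\not\equiv0$, and it has an expansion of the same form, with some $\tilde j$, $\tilde\eta$ and nonzero $\tilde f\in\tilde V$. Choose $\theta$ at which $\eta(P\nu_\theta)$ and $\tilde\eta(\tilde P\nu_\theta)$ are both nonzero. Comparing leading terms gives $j=\tilde j$ and shows that $f_\alpha^j$ is proportional to $\tilde f_\alpha^j$.

By analyticity, $f_\alpha$ is proportional to $\tilde f_\alpha$. Injectivity on $V+\tilde V$ then gives $f\in V_0$. Thus $f$ is a nonzero element of $(V_0)_{\mathbf t}=\{0\}$, a contradiction. This proves the upper bound.

In the trigonometric case with $p=1$, Proposition 1(b) and (c) give $\rho=\lceil K/2\rceil$. Theorem 1 gives $m^*\ge\rho$, which matches the upper bound for odd $K$. Such models exist: take trigonometric $\psi_l$ in (S7). ∎
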